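# A Short Proof That the Polar Transform Preserves the Symmetric Convex Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alsan proved that the polar transform of two independent binary discrete memoryless channels, which need not be identical or symmetric, preserves the symmetric convex ordering. We give a short and self-contained proof of this theorem. The ordering amounts to an inequality between sums of absolute values. For a synthetic channel, these sums run over the entries of products $M_1GM_2$ of $2\times2$ matrices, where $M_i$ depends only on the $i$-th channel. The theorem follows by applying the hypothesis once to columns and once to rows. We use no recursion for likelihood ratios, no convexity lemma for the transform, and no degrading channel. The method also covers every invertible binary kernel.

**Index Terms.** Polar coding, partial orders, symmetric convex ordering, increasing convex ordering.

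## I. Introduction

A polar code [1] for a binary discrete memoryless channel (B-DMC) $W:\mathbb F_2\to\mathcal Y$ is built by repeating one operation, which turns two independent uses of $W$ into a worse channel $W^-$ and a better channel $W^+$. After $n$ rounds there are $N=2^n$ synthetic channels $W^{s^n}$, indexed by $s^n\in\{+,-\}^n$. Data are sent over the reliable ones, whose indices form the information set.

This set depends on $W$, so one would like to know when a code designed for one channel can be used over another. The usual approach is to find an ordering of channels that survives one round of the construction, and therefore all of them. Stochastic degradation is such an ordering [2, Lemma 4.7], and it underlies the construction algorithm of Tal and Vardy [3]. Alsan [4] introduced the symmetric convex ordering and proved that it also survives. It agrees with degradation for symmetric channels and is strictly weaker in general.

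The proof in [4] follows a posterior parameter through the transform. For $W^+$ this parameter is a rational function of the two original ones, and the main work is to show that the resulting test functions remain convex. Here we choose tests that are absolute values of linear forms in the transition probabilities. The polar transform is linear in each of its two channels, so a test of a synthetic channel is a sum of tests of either original channel. The hypothesis can then be applied term by term.

## II. Overview of the Results

Output alphabets are finite or countable, and may differ from one channel to another. For a B-DMC $W$, put

$$
q_W(y)=\frac{W(y|0)+W(y|1)}{2},\qquad 
\Delta_W(y)=\frac{W(y|0)-W(y|1)}{W(y|0)+W(y|1)},
$$

with $\Delta_W(y)=0$ if $q_W(y)=0$. We write $\Delta_W$ for the random variable $\Delta_W(Y)$, where $Y\sim q_W$.

The polar transform of two independent B-DMCs $W_1$ and $W_2$ is the pair of channels $W_{1,2}^\pm=\langle W_1,W_2\rangle^\pm$ given by

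$$
W_{1,2}^-(y_1y_2|u_1)=\tfrac12\sum_{u_2\in\mathbb F_2}W_1(y_1|u_1\oplus u_2)\,W_2(y_2|u_2), \tag{1}
$$

$$
W_{1,2}^+(y_1y_2u_1|u_2)=\tfrac12\,W_1(y_1|u_1\oplus u_2)\,W_2(y_2|u_2). \tag{2}
$$

Section III contains the whole proof. Proposition 1 restates the ordering in terms of absolute values, and Theorem 1 is Alsan's preservation theorem. Section IV, which the proof does not use, interprets the tests and treats larger kernels. Section V compares the argument with earlier ones and credits its ingredients.

## III. Preservation of the Ordering

**Definition 1** ([4]). Two B-DMCs $V$ and $W$ satisfy the *symmetric convex ordering*, written $|\Delta_V|\prec_{icx}|\Delta_W|$, if

$$
\mathbb E\,f(|\Delta_V|)\le \mathbb E\,f(|\Delta_W|)
$$

for every nondecreasing convex $f:[0,1]\to\mathbb R$.

The name comes from the fact that the functions $\delta\mapsto f(|\delta|)$ are exactly the symmetric convex functions on $[-1,1]$.

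For a vector or matrix $A$, let $\|A\|$ be the sum of the absolute values of its entries. For a B-DMC $W$ and a column vector $g\in\mathbb R^2$, define

$$
M_W(y)=\begin{pmatrix}W(y|0)&W(y|1)\\ W(y|1)&W(y|0)\end{pmatrix},
\qquad 
S_W(g)=\sum_y\|M_W(y)\,g\|.
$$

**Proposition 1.** *For B-DMCs $V$ and $W$, we have $|\Delta_V|\prec_{icx}|\Delta_W|$ if and only if $S_V(g)\le S_W(g)$ for all $g\in\mathbb R^2$.*

*Proof.* For $g=(a,b)^{\mathsf T}$, the two entries of $M_W(y)g$ are $q_W(y)\,[(a+b)\pm(a-b)\Delta_W(y)]$. Since $|r+s|+|r-s|=2\max\{|r|,|s|\}$,

$$
S_W(g)=2\,\mathbb E\max\{|a+b|,\ |a-b|\,|\Delta_W|\}. \tag{3}
$$

The maximum is a nondecreasing convex function of $|\Delta_W|$, which proves the "only if" part.

Conversely, taking $a+b=t$ and $a-b=1$ gives the inequality of Definition 1 for each function $x\mapsto\max\{t,x\}$ with $t\in[0,1]$. Let $f$ be nondecreasing and convex. Its linear interpolant at nodes $0=t_0<\dots<t_m=1$ has slopes $0\le s_0\le\dots\le s_{m-1}$. With $s_{-1}=0$, this interpolant equals

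$$
\text{constant}+\sum_{k=0}^{m-1}(s_k-s_{k-1})\max\{t_k,x\}.
$$

The coefficients are nonnegative, so the interpolant satisfies the inequality too. Choosing the nodes to include all values of $|\Delta_V|$ and $|\Delta_W|$ gives the inequality for $f$. If there are infinitely many values, add them as nodes one at a time and use bounded convergence. ∎

**Theorem 1** ([4, Theorem 1]). *Let $V_1,V_2,W_1,W_2$ be B-DMCs with $|\Delta_{V_i}|\prec_{icx}|\Delta_{W_i}|$ for $i=1,2$. Then*

$$
\big|\Delta_{V_{1,2}^-}\big|\prec_{icx}\big|\Delta_{W_{1,2}^-}\big|
\qquad\text{and}\qquad
\big|\Delta_{V_{1,2}^+}\big|\prec_{icx}\big|\Delta_{W_{1,2}^+}\big|.
$$

*Proof.* Fix $g=(a,b)^{\mathsf T}$ and set

$$
G^-=\frac14\begin{pmatrix}a&b\\ b&a\end{pmatrix},\qquad 
G^+=\frac12\begin{pmatrix}a&0\\ 0&b\end{pmatrix}.
$$

We claim that every pair of B-DMCs satisfies

$$
S_{W_{1,2}^\pm}(g)=\sum_{y_1,y_2}\big\|M_{W_1}(y_1)\,G^\pm\,M_{W_2}(y_2)\big\|. \tag{4}
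$$

To check this, write $M_i=M_{W_i}(y_i)$, $\alpha_x=W_1(y_1|x)$ and $\beta_x=W_2(y_2|x)$. By (1), the numbers $p_0=\frac12(\alpha_0\beta_0+\alpha_1\beta_1)$ and $p_1=\frac12(\alpha_1\beta_0+\alpha_0\beta_1)$ are the probabilities $W_{1,2}^-(y_1y_2|0)$ and $W_{1,2}^-(y_1y_2|1)$. Multiplying out,

$$
M_1G^-M_2=\frac12\begin{pmatrix}ap_0+bp_1& ap_1+bp_0\\ ap_1+bp_0& ap_0+bp_1\end{pmatrix},
$$

$$
M_1G^+M_2=\frac12\begin{pmatrix}a\alpha_0\beta_0+b\alpha_1\beta_1& a\alpha_0\beta_1+b\alpha_1\beta_0\\ a\alpha_1\beta_0+b\alpha_0\beta_1& a\alpha_1\beta_1+b\alpha_0\beta_0\end{pmatrix}.
$$

The first matrix contains each entry of $\frac12M_{W_{1,2}^-}(y_1y_2)\,g$ twice. By (2), the second has the entries of $M_{W_{1,2}^+}(y_1y_20)\,g$ on its diagonal and those of $M_{W_{1,2}^+}(y_1y_21)\,g$ off it. This proves (4).

Now, for any real $2\times2$ matrix $G$,

$$
\sum_{y_1,y_2}\|M_{V_1}(y_1)\,G\,M_{V_2}(y_2)\|
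\le\sum_{y_1,y_2}\|M_{W_1}(y_1)\,G\,M_{V_2}(y_2)\|
\le\sum_{y_1,y_2}\|M_{W_1}(y_1)\,G\,M_{W_2}(y_2)\|,
$$

where each $y_i$ runs over the outputs of the channel it belongs to. The first inequality is $S_{V_1}\le S_{W_1}$, applied to the two columns of $G\,M_{V_2}(y_2)$ for each $y_2$. The second is $S_{V_2}\le S_{W_2}$, applied to the two rows of $M_{W_1}(y_1)\,G$ for each $y_1$; rows can be treated like columns because $M_{V_2}$ and $M_{W_2}$ are symmetric matrices.

Taking $G=G^\pm$ gives $S_{V_{1,2}^\pm}(g)\le S_{W_{1,2}^\pm}(g)$ by (4), and Proposition 1 completes the proof. ∎

The consequence for polar codes follows as in [4]. For a symmetric convex $f_s:[-1,1]\to[0,1]$ with $f_s(0)=0$ and $f_s(1)=1$, and for $\epsilon\in(0,1)$, the information set at block-length $N=2^n$ is

$$
\mathcal A_N^{f_s,\epsilon}(W)=\big\{s^n\in\{+,-\}^n:\ \mathbb E f_s(\Delta_{W^{s^n}})\ge1-\epsilon\big\}.
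$$

**Corollary 1** ([4]). *If $|\Delta_V|\prec_{icx}|\Delta_W|$, then $\mathcal A_N^{f_s,\epsilon}(V)\subseteq\mathcal A_N^{f_s,\epsilon}(W)$ for all such $f_s$, $\epsilon$ and $N$.*

*Proof.* By Theorem 1 and induction on $n$, we have $|\Delta_{V^{s^n}}|\prec_{icx}|\Delta_{W^{s^n}}|$ for every $s^n$. Apply Definition 1 to the restriction of $f_s$ to $[0,1]$. ∎

## IV. Exploration

### A. What the Tests Measure

Let $T(W)=\mathbb E|\Delta_W|$, so that $(1-T(W))/2$ is the maximum likelihood error probability for a uniform bit sent over $W$. Let $B_p$ be the binary symmetric channel with crossover probability $p$.

**Proposition 2.** *For B-DMCs $V$ and $W$, we have $|\Delta_V|\prec_{icx}|\Delta_W|$ if and only if $T(\langle V,B_p\rangle^+)\le T(\langle W,B_p\rangle^+)$ for all $p\in[0,\frac12]$.*

*Proof.* Take $g=(1,-1)^{\mathsf T}$, so that $S_U(g)=4T(U)$ for every B-DMC $U$, by (3). For each of the two outputs $y_2$ of $B_p$, the columns of $G^+M_{B_p}(y_2)$ are $\frac12(1-p,-p)^{\mathsf T}$ and $\frac12(p,p-1)^{\mathsf T}$, in some order. By (3), $S_W$ equals $\mathbb E\max\{1-2p,|\Delta_W|\}$ at both. Hence (4) gives

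$$
T(\langle W,B_p\rangle^+)=\mathbb E\max\{1-2p,|\Delta_W|\}. \tag{5}
$$

The proof of Proposition 1 shows that these expectations determine the ordering. ∎

Thus the hypothesis $|\Delta_{V_1}|\prec_{icx}|\Delta_{W_1}|$ is already necessary for the error probabilities of the plus channels to be ordered for every common second channel.

### B. Larger Kernels

Let $K$ be an invertible $\ell\times\ell$ matrix over $\mathbb F_2$. From independent B-DMCs $W_1,\dots,W_\ell$ it synthesizes the channels

$$
W^{(i)}(y,u_1^{i-1}|u_i)=2^{1-\ell}\sum_{u_{i+1}^{\ell}}\ \prod_{j=1}^{\ell}W_j\big(y_j\,|\,(uK)_j\big),\qquad i=1,\dots,\ell.
$$

Define $V^{(i)}$ in the same way from B-DMCs $V_1,\dots,V_\ell$.

**Proposition 3.** *If $|\Delta_{V_j}|\prec_{icx}|\Delta_{W_j}|$ for all $j$, then $|\Delta_{V^{(i)}}|\prec_{icx}|\Delta_{W^{(i)}}|$ for all $i$.*

*Proof.* Fix $i$ and $g=(g_0,g_1)^{\mathsf T}$. Define $G:\mathbb F_2^\ell\to\mathbb R$ by $G(uK)=g_{u_i}$ if $u_1=\dots=u_{i-1}=0$, and $G(uK)=0$ otherwise. For $z=vK$, the substitution $x=uK$ gives

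$$
\sum_xG(x)\prod_jW_j(y_j|x_j\oplus z_j)=2^{\ell-1}\sum_{c\in\mathbb F_2}g_c\,W^{(i)}(y,v_1^{i-1}|v_i\oplus c).
$$

Taking absolute values and summing over $y$ and $v$, we obtain

$$
\sum_{y,z}\Big|\sum_xG(x)\prod_jW_j(y_j|x_j\oplus z_j)\Big|=2^{2\ell-i-1}\,S_{W^{(i)}}(g).
$$

On the left, fix all pairs $(y_k,z_k)$ with $k\ne j$. The remaining sum over $(y_j,z_j)$ is $S_{W_j}(h)$, where

$$
h_c=\sum_{x:\,x_j=c}G(x)\prod_{k\ne j}W_k(y_k|x_k\oplus z_k)
$$

does not involve $W_j$. By Proposition 1, replacing $W_j$ by $V_j$ cannot increase the left side, whatever the other channels are. Make this replacement for $j=1,\dots,\ell$ and apply Proposition 1 again. ∎

## V. Final Remarks

Theorem 1 is due to Alsan, and the contribution of this paper is its proof through identity (4). We know of two other routes to the theorem.

The first is the proof in [4]. It starts from a recursion for $\Delta_{W_{1,2}^\pm}$ and the accompanying output distributions, taken from [5]. It then needs the separate convexity of

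$$
\frac{1+\delta_1\delta_2}{2}\,f_s\!\left(\frac{\delta_1+\delta_2}{1+\delta_1\delta_2}\right)+\frac{1-\delta_1\delta_2}{2}\,f_s\!\left(\frac{\delta_1-\delta_2}{1-\delta_1\delta_2}\right),
$$

which an appendix establishes by second derivatives and smooth approximation. One can replace the differentiation by the standard fact that the perspective of a convex function is convex. That version still needs the recursion, the convexity fact, and a convention where the denominators vanish. In Section III, convexity is used only to restate the definition, and both transforms are handled by multiplying $2\times2$ matrices.

The second route can be assembled from the discussion of symmetrization in [4]. One symmetrizes the four channels and obtains degrading channels from Blackwell's theorem [6], in the form given in [7, Theorem 4.76]. One then uses the preservation of degradation ([2], [3], and [8, Theorem 4] for non-identical channels). Finally, one checks that symmetrizing before the transform leaves the law of $|\Delta|$ after it unchanged, and returns to convex functions by Jensen's inequality. This route rests on the existence of a degrading channel, which is the hard direction of Blackwell's theorem. Our proof needs no such existence result.

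Several of our ingredients are known. The reduction to the functions $\max\{t,\cdot\}$ is the classical stop-loss description of the increasing convex order [9, Section 4.A]. Comparing binary experiments through their Bayes risks, or equivalently through $\ell^1$ norms of linear combinations of their two distributions, is also classical [6], [10]. Goela and Raginsky [11] discuss this criterion in their study of polarization. The matrices $\frac12M_W(y)$, stacked, form the symmetrized channel of [2, Definition 1.3]. Replacing one channel at a time is the last step of the proof in [4], and Şaşoğlu and Wang [12] use it for the less noisy ordering.

Closest in spirit is [13, Section 6], on LDPC ensembles. There a symmetric message is described by its loss curve against an auxiliary binary symmetric channel, which is one minus the quantity in (5). The update rules for these curves are observed to preserve pointwise order because their weights are nonnegative. Identity (4) expresses a positivity of the same kind directly in the transition probabilities, for both transforms and without any symmetry assumption.
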